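# First Come, First Served: The Sharp Capital Cost of Online Protected DeFi Lending

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wider borrowing permissions let a lending protocol hold less idle working capital, but they raise the junior capital needed to cover a failed collateral source. Chitra, Schneider and Thogiti showed that the least extra funding cost for $N$ borrowing types is $\Theta(\sqrt N)$ when one source fails and all requests are seen before any is funded. We find the leading constant and relax both restrictions. We keep their divisible loans, full-account losses, common junior pool and bounded marginal prices. There are $M=O(N)$ accounts of capacity one, and the ratio of the demand bound $s$ to $N$ stays away from zero and one. If $r$ sources may fail together and $(M-s)/r\to\infty$, the optimal cost is asymptotically that of the cheapest admissible pair of excess working capital $\Delta$ and junior capital $J$ on the curve $\Delta J=rs^2\ln(N/s)/M$. The same asymptotic cost is attainable when adversarial requests arrive one at a time and must be funded irrevocably, by a policy that we do not claim is efficient. If loans can also be repaid and their principal lent again, the square-root law fails. For $r=1$ and $M-s=\Omega(N)$, the cost then lies between $\sqrt N(\log N)^{1/4-o(1)}$ and $O(\sqrt{N\log N})$.

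## 1 Introduction

A lending protocol funds each borrower without knowing who will come next. A loan drawn from the wrong account can leave a later borrower unserved while money sits idle elsewhere. Giving every borrower access to every account removes this problem. It also lets one failed collateral source reach all the money.

Chitra, Schneider and Thogiti [1] priced this tradeoff. A curator chooses borrowing permissions, working capital to meet demand, and junior capital to pay the losses from any one failed source. Their main result [1, Proposition 2] is that the least extra funding cost is $\Theta(\sqrt N)$, provided account capacity exceeds demand by $\Omega(N)$. Their allocator sees the whole demand vector before lending. They note that their construction gives no online guarantee, and their optimality theorem does not cover joint failures.

We determine the cost up to a factor $1+o(1)$ and show that online service does not change it (Proposition 3). Suppose $s/N$ stays away from zero and one, $M=O(N)$, and $r$ sources may fail together. At linear prices $r_C$ and $r_J$ for working and junior capital, and with headroom $M-s\gg\sqrt{rN}$, the optimal extra cost is
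$$
(2+o(1))\,s\sqrt{\frac{r_C\,r_J\,r\,\ln(N/s)}{M}}
$$
for both batch and online service. The proposition also covers nonlinear prices and any headroom with $(M-s)/r\to\infty$.

Repayment changes the answer. If returned principal must be lent again and existing loans cannot be moved, no design achieves cost $O(\sqrt N)$ (Proposition 5). The table compares the bounds for $M=N$, $s=N/2$, one failure and unit prices, omitting lower-order terms.

| Service | Bounds in [1] | This paper |
|---|---|---|
| Batch | between $0.35\sqrt N$ and $2\sqrt N$ ($\sqrt N$ at projective-plane sizes) | $\sqrt{N\ln2}\approx0.83\sqrt N$ |
| Online | lower bound only | $\sqrt{N\ln 2}$ |
| With repayment | not treated | between $\sqrt N(\ln N)^{1/4-o(1)}$ and $O(\sqrt{N\ln N})$ |

All cost statements are asymptotic. Our graphs come from random choice, and our policies use exhaustive search. Section 2 fixes the model. Section 3 proves the sharp frontier, Section 4 treats repayment, and Section 5 discusses earlier work.

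## 2 Security setting and lending model

### 2.1 Accounts, permissions and losses

We use the model of [1]. There are $N$ borrowing types and $M$ accounts. A *design* consists of a permission matrix $H\in\{0,1\}^{N\times M}$ and balances $a\in[0,1]^M$. Write $N_H(U)$ for the accounts permitted to some type in $U$, and $\Gamma(f)$ for the types permitted at account $f$. For any vector $z$, put $z(S)=\sum_{f\in S}z_f$.

Working capital is $C=\sum_fa_f$. Demand lies in
$$
\mathcal D_s=\{x\in[0,1]^N:\textstyle\sum_ix_i\le s\},
$$
and $\Delta=C-s$ is the excess working capital.

A failed type can take the whole committed balance of each account it may use, and each balance is lost at most once. The worst loss from $r$ failed types is therefore
$$
K_r=\max_{|U|\le r}a(N_H(U)),\qquad K_0=0 .
$$
A common junior pool $J$ gives full protection when $J\ge K_r$.

### 2.2 Three service promises

Loans are divisible among permitted accounts, and no account may lend more than its balance.

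- **Batch service.** Every $x\in\mathcal D_s$ can be funded once it is known in full. This is the promise studied in [1].
- **Online service.** Requests arrive one at a time, each naming a type and a positive amount. A type may return many times, as long as cumulative demand stays in $\mathcal D_s$. Some policy funds every request in full on arrival and never moves a loan.
- **Revolving service.** In addition, a type may at any time return principal to the accounts that lent it. Only outstanding demand must stay in $\mathcal D_s$.

Requests and repayments may depend on the policy's earlier decisions. Each promise implies those listed before it. Batch service clearly requires
$$
a(N_H(U))\ge\min\{|U|,s\}\qquad\text{for all }U\subseteq[N].\tag{1}
$$

### 2.3 Prices and scaling

Let $F(C,J)$ be the funding bill, and let $E(\Delta,J)=F(s+\Delta,J)-F(s,0)$ be the extra cost. We retain the price assumption of [1].

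**Assumption 1 (Bounded marginal prices).** There are positive constants $\underline r_C,\underline r_J,\overline r_C,\overline r_J$, independent of $N$, such that on $[0,M-s]\times[0,M]$
$$
\underline r_Ch+\underline r_Jh'\le E(\Delta+h,J+h')-E(\Delta,J)\le\overline r_Ch+\overline r_Jh'\qquad(h,h'\ge0).
$$

Let $E_r^{\rm bat}\le E_r^{\rm on}\le E_r^{\rm rev}$ be the infima of $E(\Delta,J)$ over designs giving the respective service, with $K_r\le J\le M$.

Limits are taken as $N\to\infty$ along any sequence satisfying
$$
0<\theta_-\le s/N\le\theta_+<1,\qquad s\le M\le\mu N,\tag{2}
$$
where $\theta_-,\theta_+,\mu$ are fixed. Put
$$
\Lambda=\frac{s^2}{M}\ln\frac Ns .
$$
Under (2), $\Lambda=\Theta(N)$.

## 3 The sharp service–exposure and funding frontier

If $s$ types all avoid a set of accounts, that set can hold at most $\Delta$. We build such a set greedily, choosing accounts that exclude few types per unit of capital. The resulting bound holds at every finite size and allows unequal balances.

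**Proposition 1 (Exposure forced by service).** Let $1\le s<N$ and $1\le r\le N$. Every design with batch service satisfies
$$
K_r\ge r\,\frac{(s-K_{r-1})_+^2}{M}\left(1-\Big(\frac sN\Big)^{1/(\Delta+1)}\right).\tag{3}
$$

*Proof.* Assume $K_{r-1}<s$. Choose $r-1$ types in turn, each adding as much newly reachable capital as possible. Let $W$ be the set of accounts they reach, and put $\kappa=\max_ia(N_H(i)\setminus W)$. Each choice added at least $\kappa$, and one more type adds $\kappa$. Hence $K_r\ge r\kappa$, while $a(W)\le K_{r-1}$.

Put $\rho=\kappa M/(s-K_{r-1})^2$. It suffices to show $\rho\ge1-(s/N)^{1/(\Delta+1)}$, so assume $\rho<1$.

Grow a set $S$ of accounts outside $W$, starting from the empty set. Let $A$ be the types with no permission to $S$. While $a(S)\le\Delta$, the accounts outside $S\cup W$ hold at least $s-K_{r-1}$. By Cauchy–Schwarz their squared balances sum to at least $(s-K_{r-1})^2/M$. Therefore
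$$
\sum_{f\notin S\cup W}a_f\,|\Gamma(f)\cap A|\le\kappa|A|\le\rho|A|\sum_{f\notin S\cup W}a_f^2 .
$$
So some such $f$ has $a_f>0$ and $|\Gamma(f)\cap A|\le\rho a_f|A|$. Add it to $S$. Since $a_f\le1$, this multiplies $|A|$ by at least $1-\rho a_f\ge(1-\rho)^{a_f}$.

Stop when $a(S)$ first exceeds $\Delta$. Then $a(S)\le\Delta+1$, so $|A|\ge N(1-\rho)^{\Delta+1}$. The types in $A$ reach less than $s$ units, so (1) gives $|A|<s$. The two inequalities prove the bound on $\rho$. ∎

When $K_r=o(N)$, inequality (3) will give $\Delta K_r\ge(1-o(1))r\Lambda$. The next two subsections attain this bound online.

### 3.1 Spare accounts

We first give a design that loses a logarithmic factor but supports even revolving service. It will absorb the overflow of the main design. Its policy is a fractional version of the tight-set argument of Feldman, Friedman and Pippenger [2].

**Claim 1 (Revolving service with a logarithmic loss).** Fix an integer $\ell\ge1$. Let $D$ be a sufficiently large integer in terms of $\ell$, and let $N\le DM'$. Give each of $M'$ accounts the same balance $b\in[1/\ell,1]$, and put $m=\lceil4M'\ln D/D\rceil$. There is a permission graph with at most $D$ accounts per type that gives revolving service for total outstanding demand up to $bM'-3m$.

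*Proof.* **Step 1: choose the graph.** Let each type draw $D$ accounts uniformly and independently, with replacement. We need two properties:

- (a) every set $X$ of fewer than $m$ types reaches at least $\ell|X|$ accounts;
- (b) every set of $m$ types misses fewer than $m$ accounts.

For $1\le u<m$ we have $\ell u/M'\le4\ell\ln D/D\le1/2$. So (a) fails at size $u$ with probability at most
$$
\binom Nu\binom{M'}{\ell u}\Big(\frac{\ell u}{M'}\Big)^{Du}
\le\Big[\frac{eN}{u}\,e^\ell\Big(\frac{\ell u}{M'}\Big)^{D-\ell}\Big]^u
\le\big[\ell e^{\ell+1}D\,2^{-(D-\ell-1)}\big]^u .
$$
Since $M'/m\le D$ and $N/m\le D^2$, property (b) fails with probability at most
$$
\binom Nm\binom{M'}me^{-Dm^2/M'}\le(e^2/D)^m .
$$
For large $D$ these probabilities sum to less than one.

**Step 2: define safe states.** Let $R_f$ be the unlent balance of account $f$, and let $x$ be outstanding demand. The function
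$$
h(X)=R(N_H(X))-\sum_{i\in X}(1-x_i)
$$
is submodular. At least $3m$ units are always unlent, so (b) gives $h(X)>0$ whenever $m\le|X|\le2m$.

Call a state *safe* if $h(X)\ge0$ for all $|X|\le2m$. The initial state is safe by (a). In a safe state, call $X$ *tight* if $|X|\le2m$ and $h(X)=0$. Tight sets have fewer than $m$ elements, so submodularity shows that a union of two tight sets is tight.

**Step 3: stay safe.** A repayment by type $i$ leaves $h(X)$ unchanged if $i\in X$, and does not decrease it otherwise.

Now let type $i$ make a request. By compactness there is a largest part of it that can be funded while ending in a safe state. Suppose this part is not the whole request, and consider the resulting state, in which $x_i<1$. Let $Z$ be the union of the tight sets not containing $i$. It is tight, so $h(Z\cup\{i\})\ge0$ gives
$$
R\big(N_H(i)\setminus N_H(Z)\big)\ge1-x_i>0 .
$$
Lend a small further amount from an account in this set. The value $h(X)$ is unchanged if $i\in X$ or $X\subseteq Z$. Every other $X$ of size at most $2m$ had $h(X)>0$. The state remains safe, contradicting maximality. ∎

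### 3.2 Online service from dispersed permissions

**Proposition 2 (The frontier is attainable online).** Assume (2). Let $\Delta\to\infty$, $\Delta=o(N)$ and $\Delta\le M-s$, and fix $\varepsilon\in(0,1)$. For all large $N$ there is a design with equal balances $(s+\Delta)/M$ that gives online service and satisfies
$$
K_r\le(1+3\varepsilon)\,r\Lambda/\Delta\qquad\text{for every }r\ge1 .
$$

Filling accounts evenly invites an attack. The adversary first uses up the types permitted at a few accounts, and then avoids those accounts. Our policy detects accounts whose demand looks unusual and fills them early. This is affordable because few accounts can look unusual.

Put $b=(s+\Delta)/M$ and
$$
d=\Big\lceil(1+\varepsilon)\frac{s\ln(N/s)}{\Delta}\Big\rceil,\qquad n=\lfloor\ln d\rfloor .
$$
Then $d\to\infty$, $d=\Theta(N/\Delta)=o(N)$, and every fixed power of $n$ is $d^{o(1)}$.

Set aside $M_2=\lceil M/n^3\rceil$ *spare* accounts. The other $M_1=M-M_2$ are *main* accounts. Define
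$$
p=\frac d{M_1},\quad T=n^2,\quad\tau=\frac sT,\quad k=\Big\lceil\frac{6\ln n}{p}\Big\rceil,\quad w=\Big\lceil\frac{3(N+M)}{p\tau}\Big\rceil,\quad\eta=d^{-1/3}.
$$
We have $p\to0$, $\tau\to\infty$, $k=\Theta(N\ln n/d)$ and $w=O(Nn^2/d)$. For large $N$, also $pk\le7\ln n$.

For a set $S$ of main accounts, let $\chi_S\in\{0,1\}^N$ indicate the types with no permission to $S$. Given $y\in[0,1]^N$ of total $\tau$, call a set $V$ of main accounts *$y$-skewed* if
$$
|V|\le k\qquad\text{and}\qquad\langle y,\chi_V\rangle<\tau\big(e^{-p|V|}-n^{-2}\big).
$$
The empty set is never skewed.

**Claim 2 (Few accounts look unusual).** For large $N$ there is a graph on the main accounts, with at most $d$ accounts per type, that has the following properties for every $y\in[0,1]^N$ of total $\tau$.

- (G1) If $|S|\le2k$, then $\big|\langle\mathbf 1,\chi_S\rangle-Ne^{-p|S|}\big|\le\eta N$.
- (G2) Fewer than $w$ main accounts have $y(\Gamma(f))\ge3p\tau$.
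- (G3) Every family of pairwise disjoint $y$-skewed sets has at most $2n^6/\theta_-$ members.

*Proof.* Let each type draw $d$ main accounts uniformly and independently, with replacement.

The entries of $\chi_S$ are independent. Their mean $(1-p|S|/d)^d$ is within $1/d$ of $e^{-p|S|}$. By Hoeffding's inequality, (G1) fails for a given $S$ with probability at most $2e^{-\eta^2N/2}$. The number of sets is at most $(ed)^{2k}=e^{o(\eta^2N)}$. So (G1) holds with probability $1-o(1)$.

For (G2), put $q=\lceil\tau\rceil\le3\tau/2$. Fix $q$ types and a set $S$ of $w$ main accounts. The number of their draws that land in $S$ is binomial with mean $pqw\ge3(N+M)$. By Chernoff's bound it reaches twice its mean with probability at most $e^{-(N+M)}$. There are at most $2^{N+M}$ choices, so with probability $1-o(1)$ this never happens. In that case
$$
\sum_{f\in S}y(\Gamma(f))=\sum_iy_i|N_H(i)\cap S|\le\max_{|U|=q}\sum_{i\in U}|N_H(i)\cap S|<2pqw\le3p\tau w
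$$
for every $S$ of size $w$. This gives (G2).

Property (G3) follows from (G1). Put $u_V=e^{-p|V|}\mathbf 1-\chi_V$, so that $\|u_V\|_2^2\le N$. Let $V,V'$ be disjoint sets of size at most $k$. The entrywise product of $\chi_V$ and $\chi_{V'}$ is $\chi_{V\cup V'}$, so (G1) gives $|\langle u_V,u_{V'}\rangle|\le3\eta N$.

A skewed set has $\langle y,u_V\rangle>\tau/n^2$, and $\|y\|_2^2\le\tau$. For $t\ge1$ disjoint skewed sets, Cauchy–Schwarz applied to $\langle y,\sum_Vu_V\rangle$ gives
$$
(t\tau/n^2)^2\le\tau\,(tN+3\eta t^2N).
$$
Thus $\theta_-n^{-6}\le1/t+3\eta$. Since $\eta=o(n^{-6})$, we obtain (G3). ∎

**The policy.** Treat each request as a continuous stream. *Phase* $j\in\{1,\dots,T\}$ consists of the demand between cumulative totals $(j-1)\tau$ and $j\tau$. Let $y^j$ be its demand vector. The policy permanently *marks* some main accounts. In phase $j$ it funds demand by the first available option:

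1. a permitted marked account that has not lent its whole balance;
2. a permitted unmarked main account that has lent less than $jb/T$;
3. the spare accounts. We call this demand *overflow*.

Marks are placed by three rules.

- (M1) A main account $f$ is marked as soon as the current phase's demand from $\Gamma(f)$ reaches $3p\tau$.
- (M2) At the end of phase $j$, every main account that has lent less than $jb/T$ is marked.
- (M3) After that, while some $y^j$-skewed set contains only unmarked accounts, all accounts of one such set are marked.

Ties are broken by index, so each request splits into finitely many pieces. These decisions use neither future requests nor the state of the spare accounts.

*Proof of Proposition 2.* We bound the total overflow. Any request sequence can be extended to total exactly $s$, and overflow only accumulates, so assume the total is $s$. Put
$$
Q=T\big(w+k+2kn^6/\theta_-\big)=O(Nn^9/d).
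$$
Both $Q/N$ and $\eta$ are smaller than any fixed power of $1/n$ for large $N$.

**Step 1: few accounts are marked.** We show by induction that, at the end of phase $j$, fewer than $k$ main accounts have lent less than $jb/T$.

Assume this for earlier phases. By (G2) and (G3), at most $Q$ accounts are marked while phase $j$ is running. Option 1 therefore places at most $Q$ units. Every account unmarked at the start of the phase has lent at least $(j-1)b/T$, so option 2 places at most $bM_1/T$ units during the phase. Also
$$
bM_1\le s-s/n^3+\Delta,\qquad\Delta=O(N/d).
$$
The overflow in phase $j$ is thus at least $(s/n^3-\Delta)/T-Q\ge s/(2n^5)$.

Each type demands at most one unit, so at least $s/(2n^5)$ types overflow in this phase. None of them is permitted at a main account that ends the phase below $jb/T$. If there were $k$ such accounts, (G1) would allow only $N(n^{-6}+\eta)$ such types. This contradiction completes the induction.

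Hence at most $Q$ accounts are ever marked, and option 1 places at most $Q$ units in all.

**Step 2: account for the unlent capital.** Call a main account *unfilled* if it has lent less than $b$ at the end of phase $T$. Let $S_j$ be the unfilled accounts that are marked once (M3) has finished in phase $j$. Then $S_1\subseteq\dots\subseteq S_T$. By (M2), $S_T$ contains every unfilled account, and by Step 1, $|S_T|<k$.

An account that first appears in $S_j$ has lent at least $(j-1)b/T$, and it belongs to $T-j+1$ of these sets. So the final unlent main capital $L$ satisfies
$$
L\le\frac bT\sum_{j=1}^T|S_j| .\tag{4}
$$

We use one observation twice. Once an unfilled account is marked, all later demand from its permitted types is funded by option 1. Over all unfilled accounts, such demand totals at most $Q$.

Put $T'=T-n$ and $S=S_{T'}$. The last $n$ phases carry $s/n$ units of demand. By the observation, all but $Q$ of them come from types with no permission to $S$. Property (G1) gives $N(e^{-p|S|}+\eta)\ge s/n-Q$, so
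$$
e^{p|S|}=O(n).\tag{5}
$$

**Step 3: count the types that avoid $S$.** Fix $j\le T'$. The accounts in $S\setminus S_j$ are still unmarked after phase $j$, so this set is not $y^j$-skewed. Entrywise, $\chi_S\ge\chi_{S\setminus S_j}-(\mathbf 1-\chi_{S_j})$. Therefore
$$
\langle y^j,\chi_S\rangle\ge\tau\big(e^{-p|S|+p|S_j|}-n^{-2}\big)-\langle y^j,\mathbf 1-\chi_{S_j}\rangle .\tag{6}
$$

The last term is the phase-$j$ demand from types permitted at some $f\in S_j$. Demand that arrives after such an $f$ is marked totals at most $Q$ over all phases, by the observation. The rest arrives before $f$ is marked, during the one phase in which it becomes marked. By (M1) this is at most $3p\tau$ for each $f\in S$. The last terms of (6) thus sum to at most $Q+3pk\tau$.

Since $\sum_jy^j\le\mathbf 1$, summing (6) and applying (G1) gives
$$
N\big(e^{-p|S|}+\eta\big)\ge\tau e^{-p|S|}\sum_{j\le T'}e^{p|S_j|}-\frac s{n^2}-Q-3pk\tau .
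$$
Multiply by $e^{p|S|}/s$ and use (5):
$$
\frac1T\sum_{j\le T'}e^{p|S_j|}\le\frac Ns+O(n)\Big(\frac{\eta N}s+\frac1{n^2}+\frac Qs+\frac{21\ln n}{n^2}\Big)=\frac Ns+o(1).
$$

As $T'/T\to1$, Jensen's inequality gives $T^{-1}\sum_{j\le T'}p|S_j|\le\ln(N/s)+o(1)$. The last $n$ phases add at most $pk/n=o(1)$ to this average. Moreover $b/p=bM_1/d\le s/d$. By (4),
$$
L\le\frac sd\Big(\ln\frac Ns+o(1)\Big)\le(1+o(1))\frac{\Delta}{1+\varepsilon}.
$$

**Step 4: fund the overflow.** Total overflow is
$$
s-(bM_1-L)=bM_2-\Delta+L\le bM_2-\Big(\frac{\varepsilon}{1+\varepsilon}-o(1)\Big)\Delta .
$$
Apply Claim 1 to the spare accounts with $D=\lceil d/n\rceil$ and $\ell=\lceil\mu/\theta_-\rceil$. The condition $N\le DM_2$ holds for large $N$, and
$$
m\le O\big(N/(nd)\big)+1=o(\Delta).
$$
So the overflow never exceeds $bM_2-3m$, and the spare accounts fund it online.

Each type reaches at most $d+D=(1+o(1))d$ accounts, and $b=(1+o(1))s/M$. Hence $K_r\le rb(d+D)\le(1+3\varepsilon)r\Lambda/\Delta$ for large $N$. ∎

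### 3.3 Pricing the frontier

**Proposition 3 (The sharp cost of batch and online lending).** Assume (2) and Assumption 1. Let $r=r(N)\ge1$ be an integer with $(M-s)/r\to\infty$, and put
$$
E^*=\min\{E(\Delta,J):\ 0\le\Delta\le M-s,\ \ 0\le J\le M,\ \ \Delta J\ge r\Lambda\}.
$$
Then
$$
E_r^{\rm bat}=(1+o(1))E^*,\qquad E_r^{\rm on}=(1+o(1))E^*,\qquad E^*=\Theta\Big(\sqrt{rN}+\frac{rN}{M-s}\Big).
$$
Suppose also that $E(\Delta,J)=r_C\Delta+r_JJ$ and $(M-s)/\sqrt{rN}\to\infty$. Then $E^*=2\sqrt{r_Cr_J\,r\Lambda}$ for large $N$. Every fully protected design with batch service and cost $(1+o(1))E^*$ has
$$
\Delta=(1+o(1))\sqrt{r_J\,r\Lambda/r_C},\qquad J=(1+o(1))\sqrt{r_C\,r\Lambda/r_J}.
$$

*Proof.* Assumption 1 makes $E$ continuous and gives $E(\Delta,J)=\Theta(\Delta+J)$. Every pair admissible for $E^*$ has
$$
\Delta+J\ge\max\{2\sqrt{r\Lambda},\ r\Lambda/(M-s)\}.
$$
The choice $\Delta=\min\{M-s,\sqrt{r\Lambda}\}$, $J=r\Lambda/\Delta$ attains this order. It is admissible for large $N$, since $r=o(M-s)$ makes $J=o(N)$. This proves the order of $E^*$ and shows that $E^*=o(N)$.

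For the upper bound, let $(\Delta^*,J^*)$ attain $E^*$. Both coordinates are $o(N)$, so $\Delta^*\ge\Lambda/J^*\to\infty$. Proposition 2 gives an online design with excess $\Delta^*$ that is protected by $J=(1+3\varepsilon)J^*\le M$. Its cost is at most $E^*+3\varepsilon\overline r_JJ^*=(1+O(\varepsilon))E^*$. Since $\varepsilon$ is arbitrary, $E_r^{\rm on}\le(1+o(1))E^*$.

For the lower bound, take any protected batch design of cost at most $2E^*$. Then $K_{r-1}\le K_r\le J=o(N)$, and Proposition 1 gives
$$
J\ge(1-o(1))\,\frac{rs^2}{M}\Big(1-(s/N)^{1/(\Delta+1)}\Big).
$$
The last factor must tend to zero, so $\Delta\to\infty$. That factor is then $(1-o(1))\ln(N/s)/\Delta$, which yields
$$
\Delta J\ge(1-o(1))\,r\Lambda .\tag{7}
$$
Raising $J$ by $o(J)$ makes the pair admissible for $E^*$. Hence $E^*\le(1+o(1))E(\Delta,J)$. Together with $E_r^{\rm bat}\le E_r^{\rm on}$, this proves both asymptotic formulas.

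At linear prices, AM–GM gives the value of $E^*$, and the headroom condition makes its minimizer admissible. For a design of cost $(1+o(1))E^*$, inequality (7) gives $\big(\sqrt{r_C\Delta}-\sqrt{r_JJ}\big)^2=o(E^*)$. So $r_C\Delta$ and $r_JJ$ are both $(1+o(1))E^*/2$. ∎

The remaining headroom regime has linear cost. Bernoulli's inequality gives
$$
1-(s/N)^{1/(\Delta+1)}\ge\frac{1-\theta_+}{\Delta+1}.\tag{8}
$$
If $r\le N$ and $M-s=O(r)$, then either $K_{r-1}\ge s/2$, or (3) and (8) give $K_r=\Omega(N)$. Complete access with $C=J=s$ attains that order.

## 4 Repayment and relending

Repayment lets an adversary choose which capital becomes available. We show that it can use this power to sort the outstanding loans according to which other types could have used their capital. Preventing this requires more excess capital than online service needs.

**Proposition 4 (Repayment moves the frontier).** Let $s/N\le\theta_+<1$. There are $c>0$ and $K_*$, depending only on $\theta_+$, such that every design with revolving service and $K_*\le K_1\le s/8$ satisfies
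$$
\Delta K_1\ge c\,s\,\frac{\sqrt{\ln K_1}}{\ln\ln K_1}.
$$
This holds for any number of accounts and any balances.

Write $K=K_1$. In this section put
$$
g=\Big\lfloor\frac s{8K}\Big\rfloor\ge\frac s{16K},\qquad G=\lfloor s/g\rfloor\ge4K,\qquad k=\Big\lfloor\frac{\ln K}{2\ln\ln K}\Big\rfloor .
$$
If $K_*$ is large enough, then
$$
k\ge128,\qquad64k^3(8k)^k\le K,\qquad(k+1)g\le N-s .
$$
We can therefore choose disjoint groups of $g$ types each: $G$ *holders*, $k$ *probes* $X_1,\dots,X_k$, and one further group. The last group borrows $s-Gg<g$ units and never repays.

To *open* a holder or probe is to request one unit for each of its types. To *close* it is to repay those loans. The system is *at rest* when all holders are open and all probes are closed. Exactly $\Delta$ is then unlent.

For an account $f$, let $\xi(f)\in\{0,1\}^k$ have coordinate $t$ equal to one exactly when $f\in N_H(X_t)$. For a vector $z$ of amounts indexed by accounts, put
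$$
\xi(z)=\frac1g\sum_fz_f\,\xi(f).
$$
The *profile* of an open holder is $\xi(z)\in[0,1]^k$, where $z$ records how much each account has lent to it.

Fix a policy giving revolving service. We will derive a contradiction from
$$
\Delta\le\frac g{64}\sqrt{\frac k{\ln k}} .\tag{9}
$$

**Claim 3 (An exchange separates profiles).** Assume (9), and let $v\in[0,1]^k$ satisfy $\|v\|_1\le k/2$. From any state at rest, and for any $k$ holders, the adversary can reach another state at rest without touching the other holders, such that the new profiles $v'_1,\dots,v'_k$ of the chosen holders satisfy
$$
\sum_{t=1}^k\|v'_t-v\|_2^2\ge\frac1{16}.
$$

*Proof.* **Step 1: exchange holders and probes.** Close the chosen holders and open all probes. Let $z_t$ be the loan vector of probe $X_t$, and let $R^0$ be the vector of unlent balances.

Only now choose signs $\sigma\in\{\pm1\}^k$. Close the probes with $\sigma_t=1$ and open the holders with the same indices. This leaves unlent balances $R^1$. Do the same for $\sigma_t=-1$, leaving $R^2$.

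Each $R^j$ has total $\Delta$ and is entrywise at most $W=R^0+\sum_tz_t$. If $z'_t$ is the new loan vector of holder $t$, conservation of capital at each account gives
$$
\sum_t\sigma_tz'_t=\sum_t\sigma_tz_t+R^0-2R^1+R^2 .\tag{10}
$$

**Step 2: choose the signs.** Put $\phi_f=\langle\sigma,\xi(f)-v\rangle$. The vectors $z_t$ and $W$ do not depend on $\sigma$. Since $z_t$ has total $g$ and is supported on $N_H(X_t)$, coordinate $t$ of $\xi(z_t)$ equals one. For uniformly random signs,
$$
\mathbb E\sum_t\sigma_t\langle\phi,z_t\rangle=g\,(k-\|v\|_1)\ge gk/2 .
$$

Put $\lambda=2\sqrt{k\ln k}$ and $Y=\sum_fW_f(|\phi_f|-\lambda)_+$. We have $|\phi_f|\le k$, and Hoeffding's inequality gives $\Pr(|\phi_f|>\lambda)\le2/k^2$. The total of $W$ is $kg+\Delta\le2kg$, so $\mathbb EY\le4g$. We can therefore fix $\sigma$ with
$$
\sum_t\sigma_t\langle\phi,z_t\rangle-4Y\ge gk/2-16g .
$$

**Step 3: bound the policy's response.** Whatever the policy does, $|\langle\phi,R^j\rangle|\le\lambda\Delta+Y$ for $j=0,1,2$. By (9), $4\lambda\Delta\le gk/8$. Also $16g\le gk/8$. Pairing (10) with $\phi$ gives
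$$
g\sum_t\sigma_t\langle\sigma,v'_t-v\rangle=\sum_t\sigma_t\langle\phi,z'_t\rangle\ge\frac{gk}2-16g-4\lambda\Delta\ge\frac{gk}4 .
$$
By Cauchy–Schwarz the left side is at most $gk\big(\sum_t\|v'_t-v\|_2^2\big)^{1/2}$. The claim follows. ∎

*Proof of Proposition 4.* Assume (9) and open all holders. At rest, let $v_h$ be the profile of holder $h$, and put
$$
\Psi=\sum_h\|v_h\|_2^2\le kG .
$$
We show that the adversary can always increase $\Psi$ by at least $2k^2$.

Each probe reaches at most $gK$ units of capital. So each coordinate of $\sum_hv_h$ is at most $K\le G/4$. It follows that at least $G/2$ holders have $\|v_h\|_1\le k/2$.

Divide $[0,1]^k$ into $(8k)^k$ cubes of side $1/(8k)$. Since $G/2\ge64k^3(8k)^k$, one cube contains the profiles of a set $P$ of $64k^3$ such holders. Let $v$ be one of these profiles. Then
$$
\sum_{h\in P}\|v_h-v\|_2^2\le64k^3\cdot\frac{k}{(8k)^2}=k^2 .
$$

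Split $P$ into $64k^2$ sets of $k$ holders. Apply Claim 3 to each set in turn, always with this $v$. The new profiles satisfy
$$
\sum_{h\in P}\|v'_h-v\|_2^2\ge4k^2 .
$$

Let $R$ and $R'$ be the unlent balances before and after this whole round. No other holder's loans have changed, so $\sum_{h\in P}(v'_h-v_h)=\xi(R)-\xi(R')$. Each coordinate of this vector has absolute value at most $\Delta/g\le k$. The change in $\Psi$ is therefore
$$
\sum_{h\in P}\Big(\|v'_h-v\|_2^2-\|v_h-v\|_2^2\Big)+2\big\langle v,\xi(R)-\xi(R')\big\rangle\ge4k^2-k^2-k^2=2k^2 .
$$

Repeating the round contradicts $\Psi\le kG$. Hence (9) is false. Finally, $g\ge s/(16K)$ and $\sqrt{k/\ln k}=\Omega(\sqrt{\ln K}/\ln\ln K)$, which gives the stated bound. ∎

**Proposition 5 (The square-root law fails under repayment).** Assume (2), Assumption 1, and $M-s\ge\delta N$ for a fixed $\delta>0$. There are constants $c_1,c_2>0$ such that, for all large $N$,
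$$
c_1\sqrt N\,\frac{(\ln N)^{1/4}}{(\ln\ln N)^{1/2}}\le E_1^{\rm rev}\le c_2\sqrt{N\ln N}.
$$

*Proof.* A protected design costs $\Omega(\Delta+K_1)$. If $K_1>s/8$, this is $\Omega(N)$. If $K_1<N^{1/3}$, then (3) and (8) give $\Delta=\Omega(N^{2/3})$. Otherwise Proposition 4 gives $\Delta K_1=\Omega(N\sqrt{\ln N}/\ln\ln N)$, and AM–GM proves the lower bound.

For the upper bound, apply Claim 1 with $M'=M$ and $D=\lceil\sqrt{N\ln N}\rceil$. Then $m=O(\sqrt{N\ln N})$. The balance $b=(s+3m)/M$ is at least $\theta_-/\mu$, and it is at most one for large $N$. This design has $\Delta=3m$ and $K_1\le D$. ∎

## 5 Related work and conclusion

The model, the price assumption and the $\Theta(\sqrt N)$ batch bound are due to Chitra, Schneider and Thogiti [1]. So is the observation that an avoidable set of accounts holds at most $\Delta$. Proposition 1 replaces their degree threshold with the greedy ratio rule familiar from set cover [3]. With equal balances, batch service imposes a disperser condition on the graph. The factor $\ln(N/s)$ is the one that appears in the disperser degree bounds of Radhakrishnan and Ta-Shma [4].

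Feldman, Friedman and Pippenger [2] obtained matching under arrivals and departures from expansion. Claim 1 adapts their method to divisible loans. Its separate treatment of small and large sets follows the tree-embedding arguments of Haxell [5] and Montgomery [6]. Online matching in designed graphs also arises in Kolmogorov complexity [7, 8], where constant-factor or larger overhead in capacity is acceptable. Here the excess capacity is a vanishing fraction of demand, and we need its leading constant.

Sparse flexibility design goes back to Jordan and Graves [9]. Asadpour, Wang and Zhang [10] study online allocation on sparse graphs with stochastic arrivals. Li, Niu, Wei and Xu [11] find sharp degree thresholds for process flexibility when demand is observed before allocation and a prescribed loss is allowed. Our promise is exact service for every adaptive sequence.

Two general ideas used above are also borrowed. Setting aside a few exceptional coordinates so that the rest look random resembles Unruh's presampling [12]. The potential in Section 4 is an energy increment of the kind used in Szemerédi's regularity lemma [13].

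In the regime of Proposition 3, not knowing future requests has no first-order capital cost. Having to relend repaid principal raises the order of the cost. Two questions remain open. The exponent of the logarithm for revolving service lies between $1/4$ and $1/2$, and we have not determined it. We also do not know whether a polynomial-time policy can attain the sharp online constant.
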